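# Optimal-Memory Petri Net Miners for Streaming Event Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A miner that works on an event stream cannot keep its log, so it must decide in advance what to remember. Existing stream miners keep succession counts or a lossy fragment of the log, and can miss dependencies that a batch miner would find. Region-based batch miners return the most precise Petri net for a log, but the memory needed to do the same on a stream has not been known.

In this paper, we determine that memory for $b$-bounded Petri nets with one transition for each of $k$ activities, for every fixed $b$. First, $O(k^{b+1})$ additive counters decide, for all such nets at once, which of them replay the stream. For safe nets, $3k(k+1)/2$ counters suffice. Second, the exact models of all sliding windows can be folded into one vector of the same dimension. For $N$ events and $\Delta$ open cases, this gives the tight bound of $\Theta(k^{b+1}\log N+\Delta(k+\log N))$ bits. Finally, we show that noise tolerance has a price: estimating the fitness of all places costs one more factor of $k$, up to logarithms.

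## 1 Introduction

The goal of process discovery is to find a model that explains the traces of an event log and allows little else. When events arrive as a stream, the log is too large to keep, its cases are interleaved, and the process may change along the way. Burattin, Sperduti and van der Aalst [1] introduced this problem as *Streaming Process Discovery* (SPD) and raised two questions about it:

1. What is the least information from which a model can still be discovered?
2. Can a miner follow a process that changes?

Their miners store counts of activities and direct successions, and handle change through a window, an aging factor or Lossy Counting. This fixes the summary first and accepts the models that it supports. Two logs can have the same succession counts and still call for different nets (Appendix A).

In this paper, we fix the model first. We require the most precise $b$-bounded Petri net that a batch miner could find with the whole log, and we ask how small the summary can be. The answers are as follows.

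| Task | Upper bound (bits) | Lower bound (bits) |
|---|---|---|
| Most precise net of the stream | $O(k^{b+1}\log k+\Delta k)$, plus the identifiers of open cases | $\Omega(k^{b+1}+\Delta k)$ |
| Most precise net of every window | $O(k^{b+1}\log N+\Delta(k+\log N))$ | $\Omega(k^{b+1}\log N+\Delta(k+\log N))$ |
| Fitness, within $\varepsilon$, of every net with $m$ places | $O(\min(m,k^b)\,k^{b+2}\varepsilon^{-2}\log^3N+\Delta(k+\log N))$ | $\Omega(\min(m,k^b)\,k^{b+2}\min(\varepsilon^{-2},k))$ |

The upper bounds hold for every stream, with no assumption of completeness or stationarity. The nets may have loops, weighted arcs, non-free choices and long-distance dependencies. The lower bounds hold for randomized miners with unlimited time, once $N$ exceeds a fixed polynomial in $k$ and $\Delta$. We also show that exponential memory is needed if the bound $b$ is dropped, or if an activity may label two transitions.

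Several stream miners have followed [1]. In [2], the authors maintain process maps within a memory budget. Van Zelst et al. [3] feed various batch miners, region-based ones included, with abstractions approximated in finite memory. These approaches do not guarantee the exact batch result.

Exact results come from the theory of regions [4]. It was applied to event logs in [5], and to the discovery of bounded nets in [6]. The eST-Miner [7] replays the log on candidate places and keeps those that enough traces fit. Solé and Carmona [8] combine regions computed on parts of a log. Carmona and Gavaldà [9] detect drift with polyhedra of Parikh vectors. To our knowledge, no matching memory bounds have been given for any of the three tasks above.

The closest techniques come from outside process mining. Jansen and Pieterse [10] discard constraints whose polynomials are linearly dependent. Sharma and Velusamy [11] show that keeping a non-redundant set of constraints is nearly optimal for streaming constraint satisfaction of bounded arity. Here, one event can constrain all the arcs of a place, and this approach uses a factor $k$ more memory than ours (Section 4).

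Fiorini, Macchia and Pashkovich [12] count 2-level polytopes using the inequality $h(h-1)\ge0$, a change of basis, and the description of a face of a cone by a sum of generators. Lemma 1 and Theorem 2 adapt these ideas. The encoding of all windows in Lemma 2 can be viewed as a barycentric subdivision. For noise, we use a distinct-counting estimator of Bar-Yossef et al. [13], and a reconstruction argument in the style of Liberty et al. [14].

The paper proceeds as follows. Section 2 gives the definitions, Section 3 the miners, and Section 4 their running times. Section 5 proves the lower bounds and Section 6 concludes. Appendix A contains an example and Appendix B an error bound for stationary streams.

## 2 Basic concepts

Throughout, $\mathcal A$ is a set of $k\ge2$ activities and $b\ge1$ is a fixed integer. Hidden constants depend only on $b$. We write $[n]=\{1,\dots,n\}$.

**Definition 1 (Event stream, window).** An *event* is a pair $(c,a)$ of a case identifier and an activity. The last event of a case carries a flag. The $t$-th event of a stream has time $t$. The *trace* of a case is the sequence of its activities observed so far, and its *start time* is the time of its first event. A case is *open* from its first event to its flagged event. The *window* $W_\tau$ is the multiset of traces of the cases with start time at least $\tau$. The whole log is $W=W_1$.

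We let $N\ge k$ be a known bound on the number of events, and $\Delta\ge2$ a bound on the number of cases open at once. Identifiers are integers below $N^2$. A miner reads the stream once, and its *memory* is the number of bits it retains between events.

**Definition 2 (Step).** The *Parikh vector* $x\in\mathbb N^{\mathcal A}$ of a trace counts the occurrences of each activity. The *steps* of $\langle a_1,\dots,a_\ell\rangle$ are the pairs $(x,a_i)$, where $x$ is the Parikh vector of $\langle a_1,\dots,a_{i-1}\rangle$.

**Definition 3 (Place, net).** A *place* $p$ consists of an initial marking $p^0$ and, for each activity $a$, numbers $p^-(a)$ and $p^+(a)$ of tokens consumed and produced. All these numbers lie in $\{0,\dots,b\}$. Put
$$\delta_p=p^+-p^-,\qquad h_p(x)=p^0+\langle\delta_p,x\rangle,$$
$$I_p(a)=\{h\in\mathbb Z:\ p^-(a)\le h\le b,\ \ h+\delta_p(a)\le b\}.$$
The place *allows* the step $(x,a)$ if $h_p(x)\in I_p(a)$. A trace *fits* $p$ if all its steps are allowed. A *net* is a set $P$ of places. Its language $L(P)$ consists of the traces that fit every $p\in P$.

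There are $(b+1)^{2k+1}$ places. Each $I_p(a)$ is an interval in $\{0,\dots,b\}$ with least element $p^-(a)$. We often use the following consequence of the definition:
$$\text{if a trace with Parikh vector }x\text{ fits }p,\text{ then }h_p(x)\in\{0,\dots,b\}.\tag{1}$$
In that case, $h_p(x)$ is determined by $x \bmod (b+1)$.

The languages $L(P)$ are exactly those of $b$-bounded Petri nets with one transition per activity and no silent transitions. In such a net the capacity $b$ never interferes. A transition with an arc of weight above $b$ never fires, so it can be blocked by an empty place instead. Conversely, a capacity is enforced by adding the complementary place, which holds $b-h_p(x)$ tokens. Safe nets are the case $b=1$.

**Definition 4 (Most precise net).** For a collection $W$ of traces, $R(W)$ is the set of places that all its traces fit.

A net $P$ replays $W$ if and only if $P\subseteq R(W)$. Hence $L(R(W))$ is the smallest net language containing $W$. Moreover, $p\in R(W)$ if and only if $L(R(W))\subseteq L(\{p\})$. A miner that outputs any net with this smallest language has therefore determined $R(W)$.

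## 3 Petri Net Miners for Streams

We begin with a miner that only updates counters. We then derive three variants: one whose memory does not grow with the stream, one for evolving streams, and one for noisy streams.

### 3.1 Basic Algorithm for Stream Mining

With a step $(x,a)$ we associate a vector $\varphi(x,a)$ that has two kinds of coordinates:

1. For each activity $a'$ and each monomial $\mu$ of degree at most $b$, the coordinate $(a',\mu)$ is $\mu(x)$ if $a'=a$, and $0$ otherwise.
2. For each monomial $\mu$ of degree $b+1$, the coordinate $\mu$ is $\mu(x)$.

The number of coordinates is
$$r=k\binom{k+b}{b}+\binom{k+b}{b+1}=O(k^{b+1}).$$
Let $z(W)$ be the sum of $\varphi$ over all steps of all traces of $W$. Algorithm 1 maintains this sum.

```
Algorithm 1: Counting Miner
z ← 0
forever
    observe (c, a)
    if c is not in the case table, insert it with x_c ← 0
    z ← z + φ(x_c, a)
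    x_c(a) ← x_c(a) + 1
    if the event is flagged, delete c from the table
```

A surplus of tokens in one case might be expected to cancel a deficit in another. The next lemma rules this out.

**Lemma 1 (Penalties).** *For every place $p$ there is $\lambda_p\in\mathbb Z^r$, with entries of size $O(1)$, such that:*

1. *$\langle\lambda_p,\varphi(x,a)\rangle\ge0$ for every step $(x,a)$;*
2. *a trace fits $p$ if and only if $\langle\lambda_p,\varphi(x,a)\rangle=0$ for all its steps.*

**Proof.** Let $d$ be the even number among $b$ and $b+1$. For an activity $a$, write $I=I_p(a)$ and define
$$g_{p,a}(h)=\begin{cases}(h-p^-(a))^{d-|I|}\prod_{i\in I}(h-i)&\text{if }|I|\le d,\\ 0&\text{otherwise.}\end{cases}$$
In the first case, $g_{p,a}$ is a product of an even number of linear factors. They are all positive above $I$ and all negative below $I$. So $g_{p,a}$ vanishes on $I$ and is positive at every other integer. In both cases $g_{p,a}(h_p(x))\ge0$, with equality at every allowed step.

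Suppose that a trace does not fit $p$, and let $(x,a)$ be its first step that is not allowed. By (1), $h_p(x)\in\{0,\dots,b\}\setminus I_p(a)$. Hence $|I_p(a)|\le b\le d$, and $g_{p,a}(h_p(x))>0$.

As a polynomial in $x$, $g_{p,a}(h_p(x))$ has degree at most $b+1$ and integer coefficients bounded in terms of $b$. Its homogeneous part of degree $b+1$ is $0$ if $b$ is even, and $\langle\delta_p,x\rangle^{b+1}$ if $b$ is odd. In neither case does this part depend on $a$. Put its coefficients in the coordinates $\mu$ of $\lambda_p$, and the remaining coefficients in the coordinates $(a,\mu)$. Then $\langle\lambda_p,\varphi(x,a)\rangle=g_{p,a}(h_p(x))$. ∎

Call $z\in\mathbb N^r$ *admissible* if $\langle\lambda_p,z\rangle\ge0$ for every place $p$, and put $Z(z)=\{p:\langle\lambda_p,z\rangle=0\}$. If $y$ and $z$ are admissible, so is their sum, and
$$Z(y+z)=Z(y)\cap Z(z).\tag{2}$$

**Theorem 1 (Counters).** *For every log $W$ with at most $N$ events, $z(W)$ is admissible, its entries are at most $N^{b+2}$, and $Z(z(W))=R(W)$.*

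**Proof.** The vector is a sum of at most $N$ vectors $\varphi(x,a)$, each with entries at most $N^{b+1}$. Apply Lemma 1 and (2). ∎

For safe nets, $r=3k(k+1)/2$. The counters are then the activity counts, the counts of pairs of events in which one activity eventually follows another, and the symmetric matrix $\sum xx^{\mathsf T}$. Counters collected from disjoint sets of cases can simply be added.

### 3.2 Stream-Specific Approaches

The counters grow slowly with the stream, and they never forget a case. We remove each limitation in turn.

#### 3.2.1 Finite-Memory Miner (Stationary Streams)

The idea is to keep few steps in the sum, and to replace Parikh vectors by markings, which are bounded.

**Theorem 2 (Finite memory).** *There are $2^{O(k^{b+1}\log k)}$ net languages. A deterministic miner maintains $R(W)$ with $O(k^{b+1}\log k+\Delta k)$ bits, plus the identifiers of the open cases, however long the stream and its traces are.*

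**Proof.** Let $W$ be any collection of traces, possibly infinite, and let $P=R(W)$. Choose a set $E$ of at most $r$ steps of $W$ whose vectors $\varphi$ span those of all steps of $W$. By Lemma 1 and linearity,
$$P=Z\Big(\sum_{(x,a)\in E}\varphi(x,a)\Big).$$

Choose $p_1,\dots,p_j\in P$, with $j\le k$, such that the $\delta_{p_i}$ form a basis of $V=\operatorname{span}\{\delta_p:p\in P\}$. For $(x,a)\in E$, put
$$\hat x=(h_{p_1}(x),\dots,h_{p_j}(x),0,\dots,0).$$
By (1), $\hat x\in\{0,\dots,b\}^k$. Thus $\hat z=\sum_{(x,a)\in E}\varphi(\hat x,a)$ has entries at most $rb^{b+1}$. The *code* $(p_1,\dots,p_j,\hat z)$ takes $O(k^2+r\log k)=O(k^{b+1}\log k)$ bits.

We claim that the code determines $P$. If $\delta_p\notin V$, then $p\notin P$. Otherwise, write $\delta_p=\sum_i c_i\delta_{p_i}$, so that
$$h_p(x)=p^0+\sum_i c_i(\hat x_i-p_i^0).$$
Substitute this expression into $g_{p,a}$. As in Lemma 1, the part of degree $b+1$ does not depend on $a$. We obtain a rational vector $\hat\lambda_p$, depending only on $p,p_1,\dots,p_j$, with
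$$\langle\hat\lambda_p,\varphi(\hat x,a)\rangle=\langle\lambda_p,\varphi(x,a)\rangle.$$
So $p\in P$ if and only if $\langle\hat\lambda_p,\hat z\rangle=0$, which proves the claim. Every net language $L'$ equals $L(R(L'))$, so the bound on the number of languages follows.

The miner stores a code of $R(W)$ and, for each open case $c$, the residue $x_c\bmod(b+1)$. After an event $(c,a)$, the new net consists of those $p\in R(W)$ that allow $(x_c,a)$. The previous trace of $c$ fits every $p\in R(W)$, so by (1) the residue suffices for this test. The miner tries all codes until it finds one for the new net. ∎

#### 3.2.2 All-Windows Miner (Evolving Streams)

For a changing process, the right window is known only in hindsight. We therefore keep the entire chain
$$R(W_1)\subseteq R(W_2)\subseteq\cdots.$$
It tells, for every net, from which start time onwards all cases have conformed to it. The chain can contain $\Omega(k^{b+1})$ different nets, so keeping one vector for each would square the number of counters.

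Simply adding these vectors does not work, since the sum reveals the first net but not the vector that must be subtracted to reach the second. The remedy is to make each vector a function of its net. Suppose that $P=Z(z)$ for some admissible $z\in\{0,\dots,N^{b+2}\}^r$. We then call $P$ *representable*, and let $\operatorname{can}(P)$ be the lexicographically first such $z$. By Theorem 1, every $R(W_\tau)$ is representable.

**Lemma 2 (Folding a chain).** *Let $P_1\subsetneq\dots\subsetneq P_\ell$ be representable. Then $\ell\le r+1$, and the chain can be recovered from $\ell$ and the single vector*
$$y=\operatorname{can}(P_1)+\dots+\operatorname{can}(P_\ell).$$

**Proof.** For $i<\ell$, take $p\in P_{i+1}\setminus P_i$. Then $\lambda_p$ is orthogonal to $\operatorname{can}(P_{i+1}),\dots,\operatorname{can}(P_\ell)$, but not to $\operatorname{can}(P_i)$. So the first $\ell-1$ vectors are linearly independent, and $\ell-1\le r$.

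By (2), $Z(y)=P_1\cap\dots\cap P_\ell=P_1$. Hence $y$ determines $P_1$, and with it $\operatorname{can}(P_1)$. Subtracting this vector leaves the encoding of $P_2,\dots,P_\ell$. Continue by induction. ∎

Algorithm 2 stores $y$ and the set $T$ of *breakpoints*. These are $\tau=1$ and all $\tau$ with $R(W_\tau)\ne R(W_{\tau-1})$.

```
Algorithm 2: All-Windows Miner
y ← 0;  T ← {1}
forever
    observe (c, a) at time t
    if c is not in the case table, insert it with s_c ← t, x_c ← 0
    y' ← 0;  T' ← ∅
    for τ in T ∪ {s_c + 1}, in increasing order
        if τ ∈ T:  u ← can(Z(y));  y ← y − u
        u' ← can({p ∈ Z(u) : τ > s_c or (h_p(x_c) mod (b+1)) ∈ I_p(a)})
        if τ = 1 or u' differs from its previous value:
            y' ← y' + u';  add τ to T'
    y ← y';  T ← T'
    x_c(a) ← (x_c(a) + 1) mod (b+1)
    if the event is flagged, delete c from the table
```

**Theorem 3 (All windows).** *At every time, the state of Algorithm 2 determines $R(W_\tau)$ for every $\tau$. The algorithm is deterministic and uses $O(k^{b+1}\log N+\Delta(k+\log N))$ bits, including its working space.*

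**Proof.** The invariant is that $T$ is the set of breakpoints and
$$y=\sum_{\tau\in T}\operatorname{can}(R(W_\tau)).$$
It holds initially, since the set of all places has canonical vector $0$. By Lemma 2, the invariant implies the first assertion.

Consider an event $(c,a)$. By the proof of Lemma 2, at each iteration $Z(u)$ is the old value of $R(W_\tau)$. If $\tau>s_c$, the window does not contain $c$, and its net is unchanged. If $\tau\le s_c$, the previous trace of $c$, possibly empty, fits every place of $Z(u)$. By (1), the test then keeps exactly the places that allow the new step. In both cases, $u'$ is the canonical vector of the new $R(W_\tau)$. The new breakpoints all lie in $T\cup\{s_c+1\}$, so the invariant is restored.

There are at most $r+1$ breakpoints, and the $r$ entries of $y$ are at most $(r+1)N^{b+2}$. Together they take $O(r\log N)$ bits. Each open case takes $O(k+\log N)$ bits. No set of places is ever written down: to compute a canonical vector, one runs through the candidate vectors and checks each against one place at a time. This needs $O(r\log N)$ further bits. ∎

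### 3.3 Stream Mining with Case Sampling (Noisy Streams)

A single faulty case can remove a place from $R(W)$. To tolerate noise, a miner must know how many cases deviate. Let $\operatorname{dev}(P,\tau)$ be the number of traces of $W_\tau$ outside $L(P)$. For a single place, this is the kind of quantity to which the eST-Miner applies its threshold.

**Theorem 4 (Noise).** *Let $m\ge1$ and $1/N\le\varepsilon\le1/2$. There is a randomized miner with*
$$O\big(\min(m,k^b)\,k^{b+2}\varepsilon^{-2}\log^3N+\Delta(k+\log N)\big)$$
*bits of memory and the following guarantee. On every stream, with probability at least $2/3$, it estimates $\operatorname{dev}(P,\tau)$ within a factor $1\pm\varepsilon$ at all times, for all $\tau$, and for all nets $P$ with at most $m$ places.*

**Proof.** Let $\gamma=\varepsilon/100$ and $\ell=\lceil\log_2N\rceil$. Choose $\nu\ge2$ with $1/\nu!\le\gamma$ and $\nu=O(\log N)$. Draw a $\nu$-wise independent uniform hash function from $[N]$ to $\{0,1\}^\ell$. A random polynomial over the field with $2^\ell$ elements provides one in $O(\log^2N)$ bits.

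For each level $j\in[\ell]$, run Algorithm 2 on the cases whose start time hashes to a string beginning with $j$ zeros. All copies use the original times and share one case table.

Fix a time, a net $P$ and a window, and write $v=\operatorname{dev}(P,\tau)$ and $\mu_j=v2^{-j}$. The copy at level $j$ tells whether a deviating case of the window was selected. Let $q_j$ be the probability that one was. The Bonferroni inequalities give
$$\mu_j-\mu_j^2/2\le q_j\le\mu_j,\qquad \big|(1-q_j)-(1-2^{-j})^v\big|\le\mu_j^\nu/\nu!.\tag{3}$$
For the second bound, note that the inclusion–exclusion sums of orders $\nu-1$ and $\nu$ are the same as under full independence. They enclose the probability in both settings, and differ by $\binom v\nu2^{-j\nu}$.

By Theorem 2 and the count of places, nets with at most $m$ places have $2^{O(\kappa)}$ languages, where $\kappa=\min(mk,k^{b+1}\log k)$. Repeat the construction $O(\gamma^{-2}(\kappa+\log N))$ times independently, and let $\hat q_j$ be the observed frequency. Apply Hoeffding's inequality and a union bound over languages, times, windows and levels. With probability at least $2/3$, every $\hat q_j$ is within $\gamma$ of $q_j$. Assume that this holds.

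The miner answers $0$ if no level has $\hat q_j\ge1/4$. Otherwise it takes the largest such $j$ and answers
$$\hat v=\frac{\ln(1-\hat q_j)}{\ln(1-2^{-j})}.$$
If $v=0$, the answer is $0$. If $v\ge1$, some level $j^*$ has $1/2\le\mu_{j^*}\le1$, and then $q_{j^*}\ge3/8$ by (3). So the chosen level exists and satisfies $j\ge j^*$. It follows that
$$1/5\le 1/4-\gamma\le\mu_j\le1.$$
Thus $\theta=(1-2^{-j})^v$ lies in $[1/4,e^{-1/5}]$. By (3), $|(1-\hat q_j)-\theta|\le2\gamma$, and hence $|\ln(1-\hat q_j)-\ln\theta|\le10\gamma$. Since $|\ln\theta|\ge1/5$, we get $|\hat v/v-1|\le50\gamma\le\varepsilon$.

Each repetition takes $O(r\log^2N)$ bits, and $\kappa+\log N=O(\min(m,k^b)\,k\log N)$. This gives the memory bound. ∎

The same summary supports aging. Give a case with start time $s$ the weight $\alpha^{t-s}$ at time $t$, where $0<\alpha\le1$. The total weight of the deviating cases is a nonnegative combination of the numbers $\operatorname{dev}(P,\tau)$. It is therefore estimated within $1\pm\varepsilon$ for every $\alpha$, and the aging factor can be chosen after the stream has been read.

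## 4 Implementation

Algorithm 1 performs $O(r)$ arithmetic operations per event. Testing a place also takes $O(r)$ operations, whatever the size of the log. To list $R(W)$, one tests all $2^{O(k)}$ candidate places. The counters thus replace log replay in a miner that enumerates candidates.

Algorithm 2, as stated, searches exhaustively for canonical vectors. With extra working space, its time per event drops to $2^{O(k)}\operatorname{polylog}N$. To see this, let $P=R(W_\tau)$. Search breadth first through the residues modulo $b+1$ of the Parikh vectors of the traces of $L(P)$ shorter than $N$. Keep the first trace $\sigma$ found for each residue, and let $W_P$ consist of all extensions $\sigma a\in L(P)$.

By (1) and induction on length, every trace of $L(P)$ of length at most $N$ fits every place of $R(W_P)$. Hence $R(W_P)=P$. Now take as $\operatorname{can}(P)$ the sum of a greedily chosen basis of the vectors $\varphi$ of the steps of $W_P$. This vector is admissible, depends only on $P$ and $N$, has zero set $P$, and has entries at most $rN^{b+1}$. These are the only properties needed for the encoding.

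Polynomial time is possible with a factor $k$ more memory. Keep the full Parikh vectors of the open cases. Also keep at most $r$ steps with linearly independent vectors $\varphi$, each with the start time of its case. When a new step creates a linear dependency, discard a step of that dependency with the earliest start time. This preserves the span belonging to every window, which determines $R(W_\tau)$ by Lemma 1.

Finally, if only $\tau=1$ is needed in Theorem 4, Algorithm 1 can replace Algorithm 2. Updates and queries then take polynomial time. The memory bound is unchanged, except that an open case takes $O(k\log N)$ bits.

## 5 Optimality Results

We now compare these miners with all possible ones. The lower bounds allow unlimited time and free access to a random string.

### 5.1 Models description

Assume that $k$ is large enough in terms of $b$, and let $n=\lfloor k/6\rfloor$. We use the activities $u_i,\bar u_i,w_i,\bar w_i,e_i,f_i$ for $i\in[n]$. For $S\subseteq[n]$, let $u_S$ list the $u_i$ with $i\in S$ in increasing order. Define $\bar u_S$, $w_S$ and $\bar w_S$ in the same way.

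Let $\mathcal S$ be the family of $(b+1)$-element subsets of $[n]$, and put $K=|\mathcal S|=\Theta(k^{b+1})$. For $S\in\mathcal S$, the place $p_S$ models a pool of $b$ resources shared by $b+1$ tasks. It starts with $b$ tokens. For each $i\in S$, the activity $u_i$ takes one token and $\bar u_i$ returns one. There are no other arcs.

The *block* $\beta_S=u_S\bar u_S$ runs all the tasks of $S$ at the same time. For $S,S'\in\mathcal S$,
$$\beta_{S'}\text{ fits }p_S\quad\text{if and only if}\quad S'\ne S,\tag{4}$$
and a fitting block restores the initial marking.

### 5.2 Algorithms evaluation

We use the standard argument for the indexing problem.

**Lemma 3 (Indexing).** *Suppose that a stream encodes independent uniform symbols $Y_1,\dots,Y_D$ from a set of size $Q\ge2$. Suppose that each $Y_i$ can be recovered with probability at least $2/3$ by giving the miner a continuation that depends only on $i$, and reading its output. Then the miner uses $\Omega(D\log Q)$ bits, with an absolute constant.*

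**Proof.** Let $X$ be the memory content before the continuation, and $\rho$ the random string. By independence and Fano's inequality,
$$H(X)\ge\sum_i I(Y_i;X\mid\rho)\ge D\big(\log_2Q-H_2(1/3)-\tfrac13\log_2(Q-1)\big),$$
where $H_2$ is the binary entropy. The last expression is $\Omega(D\log Q)$. ∎

**Theorem 5 (Exact discovery).** *Let $N\ge\max(k^{2b+2},\Delta^2)$, and consider miners that are correct with probability at least $2/3$ on every stream.*

1. *Reporting $R(W)$ requires $\Omega(k^{b+1}+\Delta k)$ bits.*
2. *Reporting all the nets $R(W_\tau)$ requires $\Omega(k^{b+1}\log N+\Delta(k+\log N))$ bits.*

**Proof.** We apply Lemma 3 once for each term. The first two constructions serve both assertions.

*The term $k^{b+1}$.* Take a bit $Y_S$ for each $S\in\mathcal S$. Emit a complete case $\beta_S$ whenever $Y_S=1$. By (4), $p_S\in R(W)$ if and only if $Y_S=0$.

*The term $\Delta k$.* Take bits $Y_{c,i}$ for $c\in[\Delta]$ and $i\in[n]$. One after another, each case $c$ executes $u_1$, then every $f_i$ with $Y_{c,i}=1$, and stays open. To recover $Y_{c,i}$, continue with the event $(c,e_i)$. Consider the initially empty place to which $f_i$ adds a token and from which $e_i$ takes one. It belongs to $R(W)$ if and only if $Y_{c,i}=1$.

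*The term $k^{b+1}\log N$.* Let $Q=\lfloor\sqrt N\rfloor$, and take $Y_S\in[Q]$ for each $S\in\mathcal S$. The stream has $Q$ epochs. Each epoch has a slot of $2(b+1)$ events for each $S$, so the total length is at most $N$. The slot of $S$ in epoch $Y_S$ holds a case $\beta_S$. All other positions hold one-event cases $\langle f_1\rangle$. The largest $\tau$ with $p_S\notin R(W_\tau)$ is the start time of $\beta_S$, which reveals $Y_S$.

*The term $\Delta\log N$.* Take $Y_c\in[Q]$ for $c\in[\Delta-1]$. Each of $Q$ epochs has one position for each $c$. Case $c$ executes $f_1$ at its position in epoch $Y_c$ and stays open. All other positions hold one-event cases $\langle f_1\rangle$. To recover $Y_c$, continue with $(c,e_1)$. Consider the empty place whose only arc leads to $e_1$. Only case $c$ violates it, so the windows reveal the start time of $c$. ∎

The second construction also shows why end flags are needed. Without them, the miner cannot tell which case will be continued. It must then keep $\Omega(k)$ bits for every case seen, although at most two cases are ever between their first and last events.

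The restrictions on the nets cannot be dropped either.

**Corollary 1 (Larger classes).** *Suppose that a net is presented after the stream, and the miner must decide, with probability at least $2/3$, whether it replays the log. On streams of unrestricted length, this requires $2^{\Omega(k)}$ bits for bounded nets with no fixed bound. The same holds for safe nets with up to two transitions per activity.*

**Proof.** Use the first construction of Theorem 5 with the $2^{\Omega(k)}$ subsets of size $\lfloor n/2\rfloor$. For the first class, take $p_S$ with capacity and initial marking $|S|-1$.

For the second class, use two places, *no* and *yes*, with one token initially in *no*. For $i\notin S$, the activity $u_i$ labels a transition from *no* to *yes* and a self-loop on *yes*. For $i\in S$, it has no arcs. Every $\bar u_i$ is a self-loop on *yes*. This safe net replays $\beta_{S'}$ if and only if $S'\not\subseteq S$, that is, $S'\ne S$. ∎

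It remains to show that the extra factor in Theorem 4 is necessary. This is so even for additive error, a single window, and cases that do not overlap.

**Theorem 6 (The cost of noise).** *Let $\varepsilon\le1/4000$ and $N\ge k^{2b+3}$. Suppose that, on every stream and with probability at least $2/3$, a miner estimates $\operatorname{dev}(P,1)$ within $\varepsilon|W|$ for all nets with at most $m$ places simultaneously. Then it uses*
$$\Omega\big(\min(m,k^b)\,k^{b+2}\min(\varepsilon^{-2},k)\big)\ \text{bits}.$$

**Proof.** Put $J=\min(\lfloor n/100\rfloor,\lfloor(4000\varepsilon)^{-2}\rfloor)\ge1$. We first find $M_1,\dots,M_n\in\{0,1\}^J$ such that
$$\frac1n\sum_{i=1}^n|\langle M_i,y\rangle|\ge\frac{\|y\|_2}{100}\quad\text{for all }y\in\{-1,0,1\}^J.\tag{5}$$

Choose the $M_i$ independently and uniformly, and fix $y\ne0$. Then $2\langle M_i,y\rangle=\sum_jy_j+\xi$, where $\xi$ is a sum of the $y_j$ with independent uniform signs. We have $\mathbb E\xi^2=\|y\|_2^2$ and $\mathbb E\xi^4\le3\|y\|_2^4$. By the Paley–Zygmund inequality, $|\xi|\ge\|y\|_2/2$ with probability at least $3/16$. Since $\xi$ is symmetric, $|\langle M_i,y\rangle|\ge\|y\|_2/4$ with probability at least $3/32$.

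By the Chernoff bound, this holds for at least $3n/64$ indices $i$, except with probability $e^{-3n/256}$. Since $3^Je^{-3n/256}<1$, some choice works for all $y$. It satisfies (5), because $3/256>1/100$.

*The streams.* Let $m'=\min(m,\binom nb)$, and fix distinct $b$-element sets $U_1,\dots,U_{m'}\subseteq[n]$. Put $\Gamma=[m']\times[n]$ and $G=|\Gamma|$. Let $Y$ be an array of vectors $Y_{S,g}\in\{0,1\}^J$, indexed by $S\in\mathcal S$ and $g\in\Gamma$. It contains $KGJ$ bits.

For each $g=(l,o)\in\Gamma$ and $j\in[J]$, emit one complete case consisting of:

1. the sequence $w_{U_l}\,f_o\,\bar w_{U_l}$;
2. every $e_i$ with $M_i(j)=0$;
3. every block $\beta_S$ with $Y_{S,g}(j)=0$.

There are $GJ\le k^{b+2}$ cases, each with at most $k^{b+1}$ events.

*The nets.* Given $S\in\mathcal S$, $i\in[n]$ and $\Gamma'\subseteq\Gamma$, build a net with one place for each $l\in[m']$. This place is $p_S$ with the following extra arcs:

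- for $o\in U_l$, the activity $w_o$ takes a token and $\bar w_o$ returns one;
- for $(l,o)\notin\Gamma'$, the activity $f_o$ has a self-loop of weight one;
- the activity $e_i$ adds a token.

Consider the case $(g,j)$, with $g=(l,o)$. When $f_o$ occurs, place $l$ is empty and every other place has a token. So the first part fits if and only if $g\in\Gamma'$, and it then leaves all places full. The second part then fits if and only if $M_i(j)=1$. By (4), the third part then fits if and only if $Y_{S,g}(j)=1$. The number of fitting cases is therefore
$$\sum_{g\in\Gamma'}\langle M_i,Y_{S,g}\rangle.$$

*Counting.* Suppose that one output of the miner is correct for two arrays $Y$ and $Y'$, and put $y_{S,g}=Y_{S,g}-Y'_{S,g}$. For all $S$, $i$ and $\Gamma'$,
$$\Big|\sum_{g\in\Gamma'}\langle M_i,y_{S,g}\rangle\Big|\le2\varepsilon GJ.$$
Let $\Gamma'$ collect first the positive terms and then the negative ones. This gives $\sum_g|\langle M_i,y_{S,g}\rangle|\le4\varepsilon GJ$. Averaging over $i$ and applying (5), we get $\sum_g\|y_{S,g}\|_2\le400\varepsilon GJ$.

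The vector $y_{S,g}$ has $\|y_{S,g}\|_2^2\le\sqrt J\,\|y_{S,g}\|_2$ nonzero entries. So $Y$ and $Y'$ differ in at most
$$400\varepsilon\sqrt J\cdot KGJ\le KGJ/10$$
positions. One output is thus correct for at most $2^{H_2(1/10)KGJ}\le2^{KGJ/2}$ arrays.

Some fixed random string makes the miner correct on at least two thirds of the $2^{KGJ}$ arrays. The miner therefore needs at least $\frac23 2^{KGJ/2}$ memory states. Finally,
$$KGJ=\Omega\big(k^{b+1}\cdot k\min(m,k^b)\cdot\min(\varepsilon^{-2},k)\big).\qquad∎$$

For safe nets, constant $\varepsilon$ and streams of polynomial length, the comparison is simple. Up to logarithms and the case table, knowing which places all cases fit takes $k^2$ bits. Knowing approximately how many cases fit each place takes $k^3$ bits.

## 6 Conclusions and Future Work

We have answered the two questions of [1] for bounded Petri nets with one transition per activity. Low-degree moments of Parikh vectors preserve the exact batch result, and no summary can be smaller by more than a logarithmic factor. A changing process can be followed exactly, with no window size chosen in advance, in the same order of memory as these counters. Estimating fitness under noise costs a further factor of $k$ for single places and $k^{b+1}$ for arbitrary nets, up to logarithms.

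Some questions remain. The bounds for a single model differ by a factor $\log k$. Those for noise differ by logarithmic factors, and the lower bound does not grow once $\varepsilon$ falls below about $k^{-1/2}$. We also do not know whether the memory of Theorem 3 can be achieved with polynomial update time. An experimental comparison of Algorithm 1 with existing stream miners is a natural next step.

## Appendix A Running Example

Let $b=1$, and consider the logs
$$W=\{\langle A,C,D\rangle,\ \langle B,C,E\rangle\},\qquad W'=\{\langle A,C,E\rangle,\ \langle B,C,D\rangle\}.$$
They have the same activity counts and the same direct succession counts.

Let $p$ be the initially empty place from $A$ to $D$, so that $h=x_A-x_D$. The penalty of Lemma 1 is $h^2$ at an occurrence of $A$, $(h-1)^2$ at an occurrence of $D$, and $h(h-1)$ at any other event. Every step of $W$ has penalty $0$. In $W'$, the last step of $\langle B,C,D\rangle$ has penalty $1$ and all others have penalty $0$. Thus $\langle\lambda_p,z(W)\rangle=0$ and $\langle\lambda_p,z(W')\rangle=1$. The counters detect the long-distance dependency that the succession counts miss.

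## Appendix B Error Bounds on the Mined Net

If a stream comes from a net $P$, then $L(R(W))\subseteq L(P)$, so the mined net never accepts a wrong trace. On a stationary stream it also rarely rejects a correct one. This follows from Theorem 1 by the standard leave-one-out argument [15].

**Theorem 7 (Error bound).** *Let $\sigma_1,\dots,\sigma_{\ell+1}$ be independent traces from any fixed distribution. Then*
$$\Pr\big[\sigma_{\ell+1}\notin L(R(\{\sigma_1,\dots,\sigma_\ell\}))\big]\le\frac r{\ell+1}.$$

**Proof.** Call an index $i$ essential if $\sigma_i$ is rejected by the most precise net of the other $\ell$ traces. In that case, some $\lambda_p$ is orthogonal to $z(\{\sigma_j\})$ for all $j\ne i$, but not to $z(\{\sigma_i\})$. The vectors of the essential indices are therefore linearly independent, so there are at most $r$ of them. By symmetry, the index $\ell+1$ is essential with probability at most $r/(\ell+1)$. ∎
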